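\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\HH{\mathcal{H}}
\def\KK{\mathcal{K}}
\def\AAA{\boldsymbol{A}}
\def\GG{\boldsymbol{G}}
\def\II{\boldsymbol{I}}
\def\JJ{\boldsymbol{J}}
\def\NN{\boldsymbol{N}}
\def\QQ{\boldsymbol{Q}}
\def\TT{\boldsymbol{T}}
\def\UU{\boldsymbol{U}}
\def\WW{\boldsymbol{W}}
\def\XX{\boldsymbol{X}}
\def\aaa{\boldsymbol{a}}
\def\cc{\boldsymbol{c}}
\def\dd{\boldsymbol{d}}
\def\ee{\boldsymbol{e}}
\def\ff{\boldsymbol{f}}
\def\qq{\boldsymbol{q}}
\def\rr{\boldsymbol{r}}
\def\sss{\boldsymbol{s}}
\def\uu{\boldsymbol{u}}
\def\vv{\boldsymbol{v}}
\def\ww{\boldsymbol{w}}
\def\xx{\boldsymbol{x}}
\def\yy{\boldsymbol{y}}
\def\xxi{\boldsymbol{\xi}}
\def\zero{\boldsymbol{0}}
\def\MPE{\mathrm{MPE}}
\def\RRE{\mathrm{RRE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}

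\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\vskip0.1in}

\begin{document}

\title{\bf Reduced Rank Extrapolation Converges on Every Solvable Linear Nonexpansive System in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The residuals of Minimal Polynomial Extrapolation (MPE) and Reduced Rank Extrapolation (RRE) are known to be closely related. We study the \emph{errors} of the two methods, as their order $k$ tends to infinity, for the iteration $\xx_{m+1}=\TT\xx_m+\dd$ in a Hilbert space. We assume that a fixed point exists and that $\II-\TT$ is bounded and accretive, as it is whenever $\|\TT\|\le1$. Normality, compactness, and a spectral gap are not required. We prove that RRE converges in norm to the fixed point $\sss$ nearest to $\xx_0$. Its error never exceeds three times the initial error, and it is $O(k^{-\mu})$ if $\sss-\xx_0$ is in the range of $(\II-\TT)^\mu$, for any $\mu>0$. MPE converges along a subsequence, and along the whole sequence if the numerical range of $\II-\TT$ lies in a sector $|\arg z|\le\theta<\pi/2$. Without this condition, MPE can tend to infinity outside any prescribed infinite set of indices, even though $\{\xx_m\}$ converges. Our main error inequality also allows perturbed data. It implies that GMRES, stopped by the discrepancy principle, is a regularization method for every bounded accretive operator, with the optimal order under all H\"older source conditions.
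\end{abstract}

\vspace{0.4cm}\noindent{\bf Mathematics Subject Classification 2020:} 65B05, 65F10, 65J10, 65J20, 47A35.

\vspace{0.4cm}\noindent{\bf Keywords and expressions:} Vector extrapolation, MPE, RRE, nonexpansive operators, accretive operators, mean ergodic theorem, GMRES, discrepancy principle.

\section{Introduction}\label{se1}

\emph{Minimal Polynomial Extrapolation} (MPE) is due to Cabay and Jackson \cite{CJ}, and \emph{Reduced Rank Extrapolation} (RRE) to Kaniel and Stein \cite{KS}, Eddy \cite{Eddy}, and Me\v{s}ina \cite{Mesina}. Each replaces a slowly convergent or divergent sequence $\{\xx_m\}$ by combinations $\sss_k=\sum_{i=0}^k\gamma_i\xx_i$, $\sum_{i=0}^k\gamma_i=1$, whose coefficients are computed from the sequence itself. Accounts of the methods can be found in Smith, Ford, and Sidi \cite{SFS}, Sidi \cite{SidiBook}, and Saad \cite{Saad25}. When
\begin{equation}\label{iter}
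\xx_{m+1}=\TT\xx_m+\dd,\quad m=0,1,\ldots,
\end{equation}
they coincide with the full orthogonalization method (FOM) and with GMRES \cite{SS}, respectively, applied to $\AAA\xx=\dd$, where $\AAA=\II-\TT$; see Sidi \cite{Sidi88}.

Sidi \cite{Sidi17} showed that, for an arbitrary sequence, $\sss_k^\RRE$ is a convex combination of the MPE vectors of orders at most $k$, with weights determined by residual norms. This extends results of Brown \cite{Brown} and Weiss \cite{Weiss} on FOM and GMRES. He inferred that the two methods succeed or fail together. For residuals of linear systems, a sharp form of this statement has since been given by Chen and Meurant \cite{CM}. The relation does not tell us, however, whether either method approaches the solution.

The usual way to pass from residuals to errors is to multiply by $\|\AAA^{-1}\|$. This factor is large for the slow iterations that most need acceleration, and in infinite dimension it is infinite when $1$ belongs to the spectrum of $\TT$. Plain averaging needs no such factor. If $\|\TT\|\le1$ in a Hilbert space and a fixed point exists, then the arithmetic means of the $\xx_m$ converge to a fixed point, by the mean ergodic theorem \cite{Krengel}. It is natural to ask whether MPE and RRE are as reliable as this. Their coefficients $\gamma_i$ depend nonlinearly on $\xx_0$ and need not be positive, so the theory of linear summation methods gives no answer.

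For \emph{self-adjoint} semidefinite $\AAA$, the answer is contained in the theory of conjugate gradient type methods for ill-posed problems, developed by Nemirovskii and Polyak \cite{NP}, Nemirovskii \cite{Nem}, and Hanke \cite{Hanke}. That theory rests on the spectral theorem and on the real zeros of orthogonal polynomials. Less is known for nonnormal operators. Nevanlinna \cite{Nev} studies sublinear decay of residuals. Plato \cite{Plato} treats linear regularization methods under resolvent conditions. Caruso, Michelangeli, and Novati \cite{CMN} ask when the solution belongs to the closed Krylov subspace. Calvetti, Lewis, and Reichel \cite{CLR} prove a regularizing property of GMRES under the assumption that it terminates after finitely many steps on the exact data, while Jensen and Hansen \cite{JH} show that GMRES can fail on ill-posed problems. To our knowledge, norm convergence of RRE for all linear nonexpansive iterations has not been established.

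We settle the question for both methods. Let $\AAA$ be bounded and \emph{accretive}, that is,
\begin{equation}\label{accr}
\re\ip{\yy}{\AAA\yy}\ge0\quad\text{for all }\yy.
\end{equation}
This holds if $\|\TT\|\le1$. It therefore covers products of orthogonal projections, and Markov operators, reversible or not, on $L^2$ of an invariant measure. Suppose that $\AAA\xx=\dd$ is solvable, and let $\sss$ be the solution nearest to $\xx_0$. We show that
\begin{equation}\label{intro1}
\lim_{k\to\infty}\|\sss_k^\RRE-\sss\|=0\quad\text{and}\quad
\|\sss_k^\RRE-\sss\|\le3\|\xx_0-\sss\|\quad\text{for all }k.
\end{equation}
If the numerical range of $\AAA$ lies in the sector $|\arg z|\le\theta$, $0<\theta\le\pi/2$, then for every $\mu>0$
\begin{equation}\label{intro2}
\|\xx_m-\sss\|=O(m^{-\mu})\quad\Rightarrow\quad
\|\sss_k^\RRE-\sss\|=O\big(k^{-(2-2\theta/\pi)\mu}\big).
\end{equation}
MPE converges when $\theta<\pi/2$. When $\theta=\pi/2$, it converges along a subsequence, but this subsequence may have to be arbitrarily sparse. The errors of the two methods can thus behave very differently.

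The work is arranged as follows.
\begin{enumerate}
\item In Section \ref{se2}, we use the relation of \cite{Sidi17} to identify a single quantity that controls the errors of both methods. It involves the singular values of $\AAA$ on the Krylov subspace.
\item In Section \ref{se3}, we show that these singular values cannot become small before the residual does. This yields an error inequality whose constants are independent of $\AAA$, of $k$, and of the dimension. We then prove the results described above.
\item In Section \ref{se4}, we apply the same inequality to perturbed data, and extend the regularization theorem of \cite{Nem,Hanke} to GMRES for all bounded accretive operators.
\end{enumerate}

Throughout, $\HH$ is a complex Hilbert space, with an inner product $\ip{\cdot}{\cdot}$ that is linear in its second argument and with norm $\|\cdot\|$. The space $\mathbb{C}^N$ with a weighted inner product is a special case. The numerical range of $\AAA$ is $\{\ip{\yy}{\AAA\yy}:\|\yy\|=1\}$. The following known results are needed only for the rates in Theorem \ref{th:rate}. The first is due to K\H{o}vari and Pommerenke \cite{KP}, and the second to Crouzeix and Palencia \cite{CP}.

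\begin{theorem}\label{th:tool}
Let $\Omega\subset\mathbb{C}$ be compact and convex, with nonempty interior. Let $\Phi$ map its exterior conformally onto $\{|w|>1\}$, with $\Phi(\infty)=\infty$.
\begin{enumerate}
\item The Faber polynomial $F_m$ of $\Omega$, which has degree $m$, satisfies $|F_m-\Phi^m|\le1$ outside $\Omega$ and $|F_m|\le2$ on $\Omega$.
\item If $\Omega$ contains the numerical range of a bounded operator $\AAA$, then $\|p(\AAA)\|\le(1+\sqrt2)\max_\Omega|p|$ for every polynomial $p$.
\end{enumerate}
\end{theorem}

\section{MPE and RRE in Hilbert space}\label{se2}

\subsection{General preliminaries}

From now on, $\AAA=\II-\TT$ is bounded and accretive, and $\{\xx_m\}$ is given by \eqref{iter}. Put
\[
\rr(\xx)=\dd-\AAA\xx,\qquad \uu_m=\xx_{m+1}-\xx_m=\rr(\xx_m)=\TT^m\uu_0,
\]
\[
\KK_k=\spn\{\uu_0,\ldots,\uu_{k-1}\}=\{h(\AAA)\uu_0:\ \deg h<k\}.
\]
Let $k_0\le\infty$ be the dimension of the span of all the $\uu_m$. For $k<k_0$, the vectors $\uu_0,\ldots,\uu_k$ are linearly independent. If $k_0$ is finite, then $\KK_{k_0}$ is invariant under $\AAA$, and $\KK_k=\KK_{k_0}$ for $k\ge k_0$. The letter $k$ always denotes a finite integer.

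The combinations $\sum_{i=0}^k\gamma_i\xx_i$ with $\sum_{i=0}^k\gamma_i=1$ fill the affine space $\xx_0+\KK_k$, and their residuals are $\sum_{i=0}^k\gamma_i\uu_i$. The usual definitions therefore take the following form.
\begin{itemize}
\item $\sss_k^\RRE$ minimizes $\|\rr(\yy)\|$ over $\yy\in\xx_0+\KK_k$. We denote the minimum by $\phi_k$.
\item $\sss_k^\MPE$ is the vector $\yy\in\xx_0+\KK_k$ with $\rr(\yy)\perp\KK_k$, if there is one. We denote its residual norm by $\psi_k$.
\end{itemize}
For $k<k_0$, these vectors are unique and $\phi_k>0$. The sequence $\{\phi_k\}$ is nonincreasing. The residuals of the vectors in $\xx_0+\KK_k$ are the vectors $p(\AAA)\uu_0$ with $\deg p\le k$ and $p(0)=1$. Hence
\begin{equation}\label{minprop}
|p(0)|\,\phi_k\le\|p(\AAA)\uu_0\|\quad\text{whenever }\deg p\le k.
\end{equation}

Applying the two main theorems of \cite[Section 3]{Sidi17} repeatedly gives the next result. They concern finitely many vectors at a time, and so hold in $\HH$.

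\begin{theorem}[Sidi]\label{th:sidi}
Let $k<k_0$, let $S_k$ be the set of $j\in\{0,\ldots,k\}$ for which $\sss_j^\MPE$ exists, and put $w_{kj}=\phi_k^2/\psi_j^2$. Then
\[
\sum_{j\in S_k}w_{kj}=1\quad\text{and}\quad
\sss_k^\RRE=\sum_{j\in S_k}w_{kj}\,\sss_j^\MPE .
\]
\end{theorem}

\subsection{Abel means}

By \eqref{accr}, for $t>0$,
\begin{equation}\label{pyth}
\|(\AAA+t\II)\yy\|^2\ge\|\AAA\yy\|^2+t^2\|\yy\|^2 .
\end{equation}
The same is true of $\AAA^*$, so $\AAA+t\II$ is invertible. Define
\[
\JJ_t=t(\AAA+t\II)^{-1},\qquad
\GG_{n,t}=\JJ_t\JJ_{2t}\cdots\JJ_{nt},\qquad \GG_{0,t}=\II .
\]
All these operators commute with each other and with $\AAA$. For $n\ge1$, partial fractions give
\begin{equation}\label{pf}
\GG_{n,t}=\sum_{l=1}^n\alpha_{nl}\JJ_{lt};\quad
\alpha_{nl}=(-1)^{l-1}\binom nl,\quad
\sum_{l=1}^n\alpha_{nl}=1,\quad \sum_{l=1}^n|\alpha_{nl}|=2^n-1 .
\end{equation}
Given a vector $\sss$ to be approximated, we write
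\begin{equation}\label{omega}
\ee=\sss-\xx_0,\qquad \omega_n(t)=\|\GG_{n,t}\ee\| .
\end{equation}
If $\|\TT\|\le1$ and $\AAA\sss=\dd$, then
\[
\sss-\frac{t}{1+t}\sum_{m=0}^\infty\frac{\xx_m}{(1+t)^m}=\JJ_t\ee .
\]
Thus $\omega_1(t)$ is the error of an Abel mean of $\{\xx_m\}$, and $\omega_n(t)$ is the error after Richardson extrapolation of $n$ such means. In regularization theory, these are Lavrentiev's method and its extrapolated versions; see \cite{HPR}.

Fractional powers are defined as usual \cite{Haase}, by $\AAA^{m+\nu}=\AAA^m\AAA^\nu$ for integers $m\ge0$ and
\[
\AAA^\nu=\frac{\sin\pi\nu}{\pi}\int_0^\infty\xi^{\nu-1}(\II-\JJ_\xi)\,d\xi,\qquad 0<\nu<1 .
\]
We collect some standard facts.

\begin{lemma}\label{le:abel}
\begin{enumerate}
\item $\|\JJ_t\|\le1$, $\|\II-\JJ_t\|\le1$, and $\|\AAA\JJ_t\|\le t$.
\item If $t\le t'$, then $\|\JJ_t\yy\|\le\|\JJ_{t'}\yy\|\le(t'/t)\|\JJ_t\yy\|$ for all $\yy$. Consequently,
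\[
\omega_n(t)\le\omega_n(t')\le(t'/t)^n\omega_n(t),\qquad
\|\JJ_t^n\ee\|\le\omega_n(t)\le\|\JJ_{nt}^n\ee\|\quad(n\ge1).
\]
\item $(\ker\AAA)^\perp=\overline{\ran\AAA}$. If $\ee$ is in this subspace, then $\omega_1(t)\to0$ as $t\to0$.
\item If $\ee=\AAA^\mu\ww$, $\mu>0$, and $n=\lceil\mu\rceil$, then $\omega_n(t)\le2\,n!\,t^\mu\|\ww\|$.
\item If $\|\rr(\sss)\|\le\delta$ for some $\sss$, then $\lim_{k\to\infty}\phi_k\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from \eqref{pyth} and $\AAA\JJ_t=t(\II-\JJ_t)$. For part 2, put $c=t'/t$ and use
\[
\JJ_t=\big[c^{-1}\II+(1-c^{-1})\JJ_t\big]\JJ_{t'},\qquad
\JJ_{t'}=\big[\II+(c-1)(\II-\JJ_{t'})\big]\JJ_t .
\]
The statements on $\omega_n$ follow by changing one factor at a time.

If $\AAA\yy=\zero$, then $\ip{\yy}{(\AAA+\AAA^*)\yy}=0$. As $\AAA+\AAA^*$ is positive semidefinite, it annihilates $\yy$, and $\AAA^*\yy=\zero$. By symmetry, $\ker\AAA=\ker\AAA^*$, which gives the first claim of part 3. The second follows from $\|\JJ_t\AAA\|\le t$ and $\|\JJ_t\|\le1$.

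For part 4, the identity $\JJ_t(\II-\JJ_\xi)=(t/\xi)(\II-\JJ_t)\JJ_\xi$ shows that this operator has norm at most $\min(1,t/\xi)$. Hence
\[
\|\JJ_t\AAA^\nu\|\le\frac{\sin\pi\nu}{\pi}\Big(\frac1\nu+\frac1{1-\nu}\Big)t^\nu\le2t^\nu,\qquad 0<\nu<1 .
\]
The bound $2t^\nu$ also holds for $\nu=1$. Write $\mu=n-1+\nu$, and pair $\AAA^\nu$ with $\JJ_t$ and one factor $\AAA$ with each of $\JJ_{2t},\ldots,\JJ_{nt}$.

Finally, $\|\II-\beta(\AAA+t\II)\|^2\le1-2\beta t+\beta^2\|\AAA+t\II\|^2<1$ for small $\beta>0$. So $(\AAA+t\II)^{-1}$ is a norm limit of polynomials in $\AAA$. Since $\uu_0=\AAA\ee+\rr(\sss)$,
\[
\lim_{k\to\infty}\phi_k\le\|\uu_0-\AAA(\AAA+t\II)^{-1}\uu_0\|=\|\JJ_t\uu_0\|\le t\|\ee\|+\delta .
\]
Letting $t\to0$ proves part 5.
\end{proof}

\subsection{The case of finite $k_0$}\label{ss:finite}

Suppose that $\AAA\xx=\dd$ is solvable and that $\sss$ is the solution nearest to $\xx_0$. Then $\ee\perp\ker\AAA$, $\uu_0=\AAA\ee$, and $\KK_k\subset\ran\AAA$. By part 3 of Lemma \ref{le:abel}, $\AAA$ is injective on every $\KK_k$, and $\sss$ is the only solution that can belong to $\xx_0+\KK_k$. If $k_0$ is finite, $\AAA$ maps $\KK_{k_0}$ onto itself. In that case, $\phi_k=0$ and $\sss_k^\MPE=\sss_k^\RRE=\sss$ for all $k\ge k_0$.

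\subsection{Error assessment}

Let $1\le k\le k_0$, and let $\sigma_1,\ldots,\sigma_k$ be the singular values of the restriction $\AAA:\KK_k\to\HH$. When they are all positive, define
\begin{equation}\label{Ek}
\Lambda_k=\Big(\sum_{i=1}^k\sigma_i^{-2}\Big)^{1/2},\qquad
E_k=\|\sss_k^\RRE-\sss\|+\phi_k\Lambda_k .
\end{equation}
In particular,
\begin{equation}\label{inv}
\|\yy\|\le\Lambda_k\|\AAA\yy\|\quad\text{for all }\yy\in\KK_k .
\end{equation}
The second term of $E_k$ lets us pass from RRE to other methods.

\begin{lemma}\label{le:E}
Let $1\le k<k_0$, and let $\sss$ be any vector.
\begin{enumerate}
\item If $\yy\in\xx_0+\KK_k$ and $\|\rr(\yy)\|\le L\phi_k$, $L\ge1$, then $\|\yy-\sss\|\le LE_k$.
\item $\displaystyle\sum_{j\in S_k}w_{kj}\|\sss_j^\MPE-\sss\|^2\le E_k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $k<k_0$, $\AAA$ is injective on $\KK_k$. Let $\WW$ be the orthogonal projection onto $\AAA\KK_k$, followed by the inverse of $\AAA:\KK_k\to\AAA\KK_k$. Its Hilbert--Schmidt norm is $\Lambda_k$. For $\yy\in\xx_0+\KK_k$, we have $\rr(\yy)=\rr(\sss_k^\RRE)+\AAA(\sss_k^\RRE-\yy)$, and the first term is orthogonal to $\AAA\KK_k$. Hence
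\[
\sss_k^\RRE-\yy=\WW\rr(\yy),
\]
which gives part 1.

The vectors $\rr(\sss_j^\MPE)/\psi_j\in\KK_{j+1}\ominus\KK_j$ are orthonormal. Therefore
\[
\sum_{j\in S_k}w_{kj}\|\sss_j^\MPE-\sss_k^\RRE\|^2
=\phi_k^2\sum_{j\in S_k}\big\|\WW\rr(\sss_j^\MPE)/\psi_j\big\|^2\le\phi_k^2\Lambda_k^2 .
\]
By Theorem \ref{th:sidi}, the sum in part 2 equals this sum plus $\|\sss_k^\RRE-\sss\|^2$.
\end{proof}

\section{RRE converges, and MPE need not}\label{se3}

Our aim is to bound $\Lambda_k$. The idea is that a small singular value makes the shifted system $(\AAA+t\II)\yy=\uu_0$ much easier to solve from $\KK_k$ than the original system. An accurate solution of the shifted system is nearly an Abel mean, so its residual in the original system is small. The residual of RRE must then be small too.

\subsection{Shifted residuals and an identity}

In this subsection, $\AAA\xx=\dd$ need not be solvable. Fix $k$ with $1\le k\le k_0$, and put
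\[
\rho(t)=\prod_{i=1}^k\frac{\sigma_i}{\sqrt{\sigma_i^2+t^2}},\qquad t>0 .
\]
This function is nonincreasing, and $0\le\rho(t)\le1$. If $\rho(t)>0$, then all the $\sigma_i$ are positive and $\rho(t)^{-2}\ge1+t^2\Lambda_k^2$, so that
\begin{equation}\label{Lamrho}
\Lambda_k\le\frac1{t\rho(t)} .
\end{equation}

\begin{lemma}\label{le:shift}
For every $t>0$, there is a polynomial $p_t$ of degree at most $k$ such that
\[
p_t(-t)=1,\qquad |p_t(0)|\le\rho(t),\qquad \|p_t(\AAA)\uu_0\|\le\rho(t)\phi_k .
\]
\end{lemma}

\begin{proof}
Let $\QQ:\mathbb{C}^k\to\HH$ be an isometry with range $\KK_k$, and for $t\ge0$ put
\[
V(t)=\big[\det\QQ^*(\AAA+t\II)^*(\AAA+t\II)\QQ\big]^{1/2}.
\]
This is the factor by which $\AAA+t\II$ multiplies volumes in $\KK_k$, where the volume of a list of vectors is the square root of its Gram determinant. We have $V(0)=\prod_i\sigma_i$. By \eqref{pyth} and the monotonicity of the determinant on positive semidefinite matrices, $V(t)^2\ge\prod_i(\sigma_i^2+t^2)$. Thus
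\begin{equation}\label{Vrho}
V(0)/V(t)\le\rho(t),\qquad t>0 .
\end{equation}

Suppose first that $k<k_0$. Put $\yy_j=(\AAA+t\II)^j\uu_0$, and let $\phi_k(t)$ be the distance from $\yy_0$ to $\spn\{\yy_1,\ldots,\yy_k\}$. Then $\phi_k(0)=\phi_k$, and
\[
\vol(\yy_0,\ldots,\yy_k)=\phi_k(t)\vol(\yy_1,\ldots,\yy_k)
=\phi_k(t)\,V(t)\vol(\yy_0,\ldots,\yy_{k-1}).
\]
A change of $t$ transforms the list $\yy_0,\ldots,\yy_j$ by a unit triangular matrix. The first and the last volumes are therefore independent of $t$, and they are positive. We obtain the identity
\begin{equation}\label{ident}
\phi_k(t)\,V(t)=\phi_k\,V(0).
\end{equation}
The distance $\phi_k(t)$ equals $\|p_t(\AAA)\uu_0\|$ for some $p_t$ with $\deg p_t\le k$ and $p_t(-t)=1$. By \eqref{Vrho} and \eqref{ident}, it is at most $\rho(t)\phi_k$. Since $\phi_k>0$, \eqref{minprop} gives $|p_t(0)|\le\rho(t)$.

If $k=k_0$, let $\chi$ be the characteristic polynomial of $\AAA$ on the invariant subspace $\KK_k$. Then $\chi(\AAA)\uu_0=\zero$ and $|\chi(-t)|=V(t)$ for $t\ge0$. By \eqref{Vrho}, $p_t=\chi/\chi(-t)$ has the required properties.
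\end{proof}

\begin{lemma}\label{le:key}
For all $n\ge1$ and $t>0$,
\begin{equation}\label{key}
\phi_{k-1}-\|\GG_{n,t}\uu_0\|\le2^{n+1}\rho(t)\,\phi_{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
Since $p_{lt}(-lt)=1$, each function
\begin{equation}\label{hl}
h_l(z)=\frac{1-p_{lt}(z)}{z+lt},\qquad l=1,2,\ldots,
\end{equation}
is a polynomial of degree at most $k-1$. So is $g=\sum_{l=1}^n\alpha_{nl}\,lt\,h_l$. By \eqref{pf},
\[
g(0)=1-\sum_{l=1}^n\alpha_{nl}\,p_{lt}(0),\qquad
g(\AAA)\uu_0=\GG_{n,t}\uu_0-\sum_{l=1}^n\alpha_{nl}\,\JJ_{lt}\,p_{lt}(\AAA)\uu_0 .
\]
Apply \eqref{minprop} to $g$, with $k-1$ in place of $k$. By Lemma \ref{le:shift} and $\rho(lt)\le\rho(t)$,
\[
\big(1-2^n\rho(t)\big)\phi_{k-1}\le\|\GG_{n,t}\uu_0\|+2^n\rho(t)\phi_k .
\]
As $\phi_k\le\phi_{k-1}$, this implies \eqref{key}.
\end{proof}

\noindent{\bf Remark.} Expressions for minimal residuals as quotients of Gram determinants are well known; see, for example, Sadok \cite{Sadok}. That a positive shift decreases the residual for a positive real matrix was used by Frommer and Gl\"assner \cite{FG}. Here we measure this decrease by the singular values, and Lemma \ref{le:key} limits its size. The number $\Lambda_k$ takes the role played in \cite{Nem,Hanke} by the derivative of the residual polynomial at the origin.

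\subsection{Main results}

We begin with the error inequality. In view of Section \ref{se4}, we allow $\sss$ to be an approximate solution.

\begin{theorem}\label{th:main}
Let $\AAA$ be bounded and accretive, and let $\sss$ be any vector with $\|\rr(\sss)\|\le\delta$, $\delta\ge0$. Let $1\le k\le k_0$, assume that $\phi_{k-1}>\delta$, and put $\vartheta=1-\delta/\phi_{k-1}$. Then $\AAA$ is injective on $\KK_k$, and for all integers $n\ge0$ and all $t>0$,
\begin{equation}\label{main}
\|\sss_k^\RRE-\sss\|\le E_k\le\frac{C_n}{\vartheta^2}\Big(\omega_n(t)+\frac{\phi_k+\delta}{t}\Big),
\qquad C_n=26\,(4n+5)\,4^n .
\end{equation}
\end{theorem}

\noindent{\bf Remark.} If $\AAA\sss=\dd$, we take $\delta=0$. The assumption on $\phi_{k-1}$ then holds automatically, and $\vartheta=1$. The parameters $n$ and $t$ occur only in the analysis.

\medskip
\begin{proof}
Put $\varepsilon=\phi_k+\delta$. Call $t>0$ \emph{admissible} if
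\begin{equation}\label{adm}
(n+1)\,t\,\omega_n(t)\le\tfrac12\vartheta\,\phi_{k-1}.
\end{equation}
The left-hand side is continuous in $t$ and tends to $0$ with $t$, so all small $t$ are admissible. From part 1 of Lemma \ref{le:abel},
\begin{equation}\label{Gn1}
\|\GG_{n+1,t}\ee\|\le\omega_n(t),\qquad
\|\AAA\GG_{n+1,t}\ee\|\le(n+1)\,t\,\omega_n(t).
\end{equation}

\noindent\emph{Step 1: A bound on $\Lambda_k$.}
Let $t$ be admissible. Since $\uu_0=\AAA\ee+\rr(\sss)$, \eqref{adm} and \eqref{Gn1} give
\[
\|\GG_{n+1,t}\uu_0\|\le\tfrac12\vartheta\phi_{k-1}+\delta=(1-\tfrac12\vartheta)\phi_{k-1}.
\]
Lemma \ref{le:key}, with $n+1$ in place of $n$, yields $\rho(t)\ge2^{-n-3}\vartheta>0$. Hence $\AAA$ is injective on $\KK_k$, the vector $\sss_k^\RRE$ is unique, and by \eqref{Lamrho},
\begin{equation}\label{Lam}
\Lambda_k\le\frac{2^{n+3}}{\vartheta\,t}.
\end{equation}

\noindent\emph{Step 2: A comparison vector.}
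Keep $t$ admissible. With $h_l$ as in \eqref{hl}, put
\[
\vv=\xx_0+\sum_{l=1}^{n+1}\alpha_{n+1,l}\,h_l(\AAA)\uu_0\ \in\ \xx_0+\KK_k .
\]
Let $\ff_l=\rr(\sss)-p_{lt}(\AAA)\uu_0$. Then $\|\ff_l\|\le\varepsilon$, and
\[
h_l(\AAA)\uu_0=(\AAA+lt\II)^{-1}(\AAA\ee+\ff_l)=\ee-\JJ_{lt}\ee+(\AAA+lt\II)^{-1}\ff_l .
\]
By \eqref{pf},
\[
\sss-\vv=\GG_{n+1,t}\ee-\sum_{l=1}^{n+1}\alpha_{n+1,l}(\AAA+lt\II)^{-1}\ff_l .
\]
Writing $a=2^{n+1}-1$, we conclude that
\[
\|\sss-\vv\|\le\omega_n(t)+a\varepsilon/t,\qquad
\|\AAA(\sss-\vv)\|\le(n+1)\,t\,\omega_n(t)+a\varepsilon .
\]
Also, $\|\AAA(\sss_k^\RRE-\sss)\|\le\varepsilon$. Applying \eqref{inv} to $\sss_k^\RRE-\vv\in\KK_k$, we obtain
\[
E_k\le\omega_n(t)+a\varepsilon/t+\Lambda_k\big[(n+1)\,t\,\omega_n(t)+(a+2)\varepsilon\big].
\]
Now use \eqref{Lam}, together with $n+1\le2^n$, $a\le2\cdot2^n$, and $a+2\le3\cdot2^n$. The result is
\begin{equation}\label{admbound}
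E_k\le\frac{26\cdot4^n}{\vartheta}\Big(\omega_n(t)+\frac\varepsilon t\Big)
\quad\text{for admissible }t .
\end{equation}

\noindent\emph{Step 3: The remaining values of $t$.}
If $t$ is not admissible, there is $t_*\in(0,t)$ for which \eqref{adm} is an equality. Since $\varepsilon\le2\phi_{k-1}$ and $\omega_n$ is nondecreasing,
\[
\omega_n(t_*)+\frac{\varepsilon}{t_*}
\le\Big(1+\frac{4(n+1)}\vartheta\Big)\omega_n(t_*)\le\frac{4n+5}{\vartheta}\,\omega_n(t).
\]
Inequality \eqref{admbound} at $t_*$ now gives \eqref{main} at $t$.
\end{proof}

In the rest of this section, the data are exact. The next theorem is the counterpart of the mean ergodic theorem for the two methods.

\begin{theorem}\label{th:conv}
Let $\AAA$ be bounded and accretive, let $\AAA\xx=\dd$ be solvable, and let $\sss$ be the solution nearest to $\xx_0$.
\begin{enumerate}
\item $\sss_k^\RRE\to\sss$ in norm. More generally, $\yy_k\to\sss$ whenever $\yy_k\in\xx_0+\KK_k$ and $\|\rr(\yy_k)\|\le L\phi_k$ with a fixed $L\ge1$.
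\item If $k_0=\infty$, then
\[
\lim_{k\to\infty}\sum_{j\in S_k}w_{kj}\|\sss_j^\MPE-\sss\|^2=0 .
\]
In all cases, a subsequence of $\{\sss_k^\MPE\}$ exists and converges to $\sss$.
\end{enumerate}
\end{theorem}

\begin{proof}
Finite $k_0$ was treated in Section \ref{ss:finite}, so let $k_0=\infty$. By part 5 of Lemma \ref{le:abel}, $\phi_k\to0$. Theorem \ref{th:main} then gives $\limsup_kE_k\le C_1\omega_1(t)$ for every $t>0$. By part 3 of Lemma \ref{le:abel}, $E_k\to0$. Lemma \ref{le:E} yields part 1 and the limit in part 2. It also shows that $\|\sss_{j_k}^\MPE-\sss\|\le E_k$ for some $j_k\in S_k$. No $\sss_j^\MPE$ equals $\sss$, because $\psi_j\ge\phi_j>0$. Hence $j_k\to\infty$.
\end{proof}

\noindent{\bf Remark.} If RRE is defined by a second, equivalent inner product, its residual is at most a fixed multiple of $\phi_k$, and part 1 applies. Thus RRE converges, with any bounded and boundedly invertible positive weight, as soon as $\TT$ is nonexpansive in \emph{some} equivalent inner product. The user need not know which one.

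\medskip
We turn to rates of convergence.

\begin{theorem}\label{th:rate}
In addition to the assumptions of Theorem \ref{th:conv}, let $\|\AAA\|\le R$, $R>0$, and let the numerical range of $\AAA$ lie in the closed sector $|\arg z|\le\theta$, where $0<\theta\le\pi/2$. Put $\eta=2-2\theta/\pi$. For every $n\ge1$, there is a constant $C=C(n,\theta,R)$ such that
\begin{equation}\label{rate}
\|\sss_k^\RRE-\sss\|\le E_k\le C\,\omega_n(k^{-\eta}),\qquad 1\le k\le k_0 .
\end{equation}
Consequently, for every $\mu>0$:
\begin{enumerate}
\item If $\sss-\xx_0=\AAA^\mu\ww$, then $\|\sss_k^\RRE-\sss\|\le C(\mu,\theta,R)\,\|\ww\|\,k^{-\eta\mu}$.
\item If $\|\xx_m-\sss\|=O(m^{-\mu})$, then $\|\sss_k^\RRE-\sss\|=O(k^{-\eta\mu})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We estimate $\phi_k$ by Faber polynomials, as Beckermann \cite{Beck} does when the numerical range stays away from $0$. Apply Theorem \ref{th:tool} to $\Omega=\{|z|\le R,\ |\arg z|\le\theta\}$. Its exterior angle at $0$ is $\eta\pi$. In the variable $(-z)^{1/\eta}$, the function $\log|\Phi|$ is positive and harmonic in a half-disk and vanishes on the diameter. Its inner normal derivative at the center is therefore positive. Hence there is $c=c(\theta,R)>0$ with
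\[
\log|\Phi(-t)|\ge c\,t^{1/\eta},\qquad 0<t\le1 .
\]

Put $m=\lfloor k/(n+1)\rfloor+1$. Suppose first that $m\ge3/c$, and take $t=(3/(cm))^\eta\le1$. By Theorem \ref{th:tool}, $|F_m(-t)|\ge e^3-1>10$ and $\|F_m(\AAA)\|<5$. So $P=F_m/F_m(-t)$ satisfies $P(-t)=1$, $\|P(\AAA)\|\le\frac12$, and $|P(0)|\le\frac12$. The polynomial
\[
g(z)=\frac{t}{z+t}\cdot\frac{1-P(z)}{1-P(0)}
\]
has degree $m-1$ and $g(0)=1$. Moreover, $g(\AAA)=\XX\JJ_t$, where $\XX$ is a polynomial in $\AAA$ with $\|\XX\|\le3$. Since $g^{n+1}$ has degree at most $k$, \eqref{minprop} and Lemma \ref{le:abel} give
\[
\phi_k\le3^{n+1}\|\JJ_t^{n+1}\AAA\ee\|\le3^{n+1}t\,\omega_n(t).
\]
By Theorem \ref{th:main}, $E_k\le C_n(1+3^{n+1})\omega_n(t)$. As $t\le(3(n+1)/c)^\eta k^{-\eta}$, part 2 of Lemma \ref{le:abel} yields \eqref{rate}.

If $m<3/c$, then $k<3(n+1)/c$. Since $\|\JJ_t^{-1}\|\le1+R/t$, we have
$\phi_k\le R\|\ee\|\le R(1+Rk^\eta)^n\omega_n(k^{-\eta})$. Now \eqref{rate} follows from Theorem \ref{th:main} with $t=k^{-\eta}$.

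Part 1 follows from \eqref{rate} and part 4 of Lemma \ref{le:abel}. For part 2, take $n>\mu$. Since $\TT^m\ee=\sss-\xx_m$ is bounded,
\[
\JJ_t^n\ee=\Big(\frac t{1+t}\Big)^n\sum_{m=0}^\infty\binom{m+n-1}{m}\frac{\TT^m\ee}{(1+t)^m};
\]
this is checked by applying $(\II-\TT/(1+t))^n$ to the absolutely convergent series. Its norm is at most a constant times $t^n\sum_m(m+1)^{n-1-\mu}(1+t)^{-m}$, which is $O(t^\mu)$ as $t\to0$. Hence $\omega_n(t)\le\|\JJ_{nt}^n\ee\|=O(t^\mu)$, and \eqref{rate} applies.
\end{proof}

\noindent{\bf Remarks.}
\begin{enumerate}
\item For every nonexpansive $\TT$, we may take $R=2$, $\theta=\pi/2$, and $\eta=1$. By \eqref{rate}, the error of $\sss_k^\RRE$ is then at most an absolute constant times the error of the Abel mean with $t=1/k$. The rate $k^{-\mu}$ is available for all $\mu$, whereas arithmetic means cannot have error $o(1/k)$ unless $\xx_0=\sss$; see Butzer and Westphal \cite{BW}.

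\item Over the class of nonexpansive $\TT$, no choice of the $\gamma_i$ improves the order $k^{-\mu}$ in part 1. To see this, let $m=k+1$ and $\TT=\mathrm{diag}(z_1,\ldots,z_m)$, where the $z_l$ are the roots of $z^m=-1$. Put $b_l=|1-z_l|$ and $Z=(2/m)\sum_lb_l^{-1-\mu}$, so that $Z=O(m^\mu)$. Let $\ww$ be the unit vector with components $w_l=(2b_l^{-1-\mu}/(mZ))^{1/2}$, and let $\ee=\AAA^\mu\ww$. Every vector in $\xx_0+\KK_k$ has error $p(\TT)\ee$ with $\deg p\le k$ and $p(1)=1$. Lagrange interpolation at the $z_l$ and the Cauchy--Schwarz inequality give
\[
1\le\sum_l\frac{2|p(z_l)|}{m\,b_l}=Z\sum_l|p(z_l)|\,b_l^\mu w_l^2\le Z\,\|p(\TT)\ee\| .
\]
\end{enumerate}

The constants $C_n$ have not been optimized. For boundedness alone, a different argument gives small constants.

\begin{theorem}\label{th:four}
Under the assumptions of Theorem \ref{th:conv}, for $k<k_0$,
\begin{equation}\label{four}
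\sum_{j\in S_k}w_{kj}\|\sss_j^\MPE-\xx_0\|^2\le4\|\sss-\xx_0\|^2,
\end{equation}
and the constant $4$ in \eqref{four} cannot be lowered. Consequently, for all $k$,
\[
\|\sss_k^\RRE-\xx_0\|\le2\|\sss-\xx_0\|\quad\text{and}\quad
\|\sss_k^\RRE-\sss\|\le3\|\sss-\xx_0\| .
\]
\end{theorem}

\begin{proof}
Let $\qq_0,\ldots,\qq_k$ be obtained by orthonormalizing $\uu_0,\ldots,\uu_k$. Each $\qq_j$ is a polynomial of degree $j$ in $\AAA$ applied to $\uu_0$. Separating the constant term, we write
\[
\qq_j=a_j\uu_0-\AAA\vv_j=\AAA(a_j\ee-\vv_j),\qquad \vv_j\in\KK_j .
\]
Then $j\in S_k$ if and only if $a_j\ne0$, in which case $\sss_j^\MPE=\xx_0+\vv_j/a_j$ and $\psi_j=1/|a_j|$. By Theorem \ref{th:sidi}, the vector $\aaa=(a_j)$ has Euclidean norm $1/\phi_k$. The vector $\cc=(\ip{\qq_i}{\ee})$ has Euclidean norm at most $\|\ee\|$.

The matrix $\NN=[\ip{\qq_i}{\vv_j}]_{i,j=0}^k$ is strictly upper triangular. For $\xxi\in\mathbb{C}^{k+1}$ and $\yy=\sum_j\xi_j(a_j\ee-\vv_j)$, accretivity gives
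\[
0\le\re\ip{\AAA\yy}{\yy}=\re\,\xxi^*(\cc\aaa^T-\NN)\xxi .
\]
Thus $\XX=(\NN+\NN^*)/2$ is negative semidefinite on the hyperplane $\aaa^T\xxi=0$, and its largest eigenvalue $\lambda$ is at most $\|\ee\|/\phi_k$. The other eigenvalues are nonpositive, and they sum to $-\lambda$ because $\XX$ has trace zero. In terms of Frobenius norms,
\[
\sum_{j=0}^k\|\vv_j\|^2=\|\NN\|_F^2=2\|\XX\|_F^2\le4\lambda^2\le4\|\ee\|^2/\phi_k^2 .
\]
Since $w_{kj}\|\sss_j^\MPE-\xx_0\|^2=\phi_k^2\|\vv_j\|^2$, this proves \eqref{four}. The bounds for RRE follow from Theorem \ref{th:sidi} by convexity, and from Section \ref{ss:finite} when $k\ge k_0$.

Equality holds in \eqref{four} for $k=1$, $\AAA=\left[\begin{smallmatrix}1&3\\-1&1\end{smallmatrix}\right]$, $\xx_0=\zero$, and $\sss=[1,1]^T$. Indeed, here $\sss_1^\MPE=[4,0]^T$ and $\psi_0=\psi_1=4$.
\end{proof}

\subsection{The full sequence of MPE approximations}

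Theorem \ref{th:conv} leaves open whether all the $\sss_k^\MPE$ approach $\sss$. They do in every sector narrower than a half-plane.

\begin{theorem}\label{th:sector}
In addition to the assumptions of Theorem \ref{th:conv}, let the numerical range of $\AAA$ lie in the closed sector $|\arg z|\le\theta<\pi/2$, and put $\beta=1+\tan\theta$. Then $\sss_k^\MPE$ exists for all $k$, $\|\sss_k^\MPE-\sss\|\le\beta^2\|\xx_0-\sss\|$, and $\sss_k^\MPE\to\sss$.
\end{theorem}

\begin{proof}
Put $\|\yy\|_A=(\re\ip{\yy}{\AAA\yy})^{1/2}$. Estimating the hermitian and skew-hermitian parts of $\AAA$ separately, we have
\[
|\ip{\AAA\yy}{\vv}|\le\beta\|\yy\|_A\|\vv\|_A .
\]
In particular, $\|\yy\|_A=0$ implies $\AAA\yy=\zero$. So $\|\cdot\|_A$ is a norm on each $\KK_k$, and the equations defining $\sss_k^\MPE$ are uniquely solvable.

Let $\ee_k=\sss-\sss_k^\MPE$ and $\rr_k=\AAA\ee_k$. As $\rr_k\perp\KK_k$, we have $\ip{\rr_k}{\ee_k}=\ip{\rr_k}{\sss-\yy}$ for all $\yy\in\xx_0+\KK_k$. This gives C\'ea's inequality $\|\ee_k\|_A\le\beta\|\sss-\yy\|_A$. Hence $\|\ee_k\|_A\le\beta\|\ee_j\|_A$ for $j\le k$. Taking $\yy=\sss_k^\RRE$ shows that $\|\ee_k\|_A\to0$.

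The vectors $\rr_j/\psi_j$, $j<k_0$, form an orthonormal basis of the closure of $\bigcup_k\KK_k$. By Theorem \ref{th:conv}, this space contains $\ee$, and hence every $\ee_k$. For $j\ge k$, we have $\ip{\rr_j}{\ee_k}=\ip{\rr_j}{\ee}$. For $j<k$,
\[
|\ip{\rr_j}{\ee_k}|\le\beta\|\ee_j\|_A\|\ee_k\|_A\le\beta^2\|\ee_j\|_A^2
\le\beta^2|\ip{\rr_j}{\ee_j}|=\beta^2|\ip{\rr_j}{\ee}| .
\]
Thus each coordinate of $\ee_k$ is at most $\beta^2$ times the same coordinate of $\ee$ in modulus, which proves the bound. By the first inequality, each fixed coordinate tends to $0$ as $k\to\infty$. Dominated convergence gives $\ee_k\to\zero$.
\end{proof}

For general nonexpansive $\TT$, the subsequence in Theorem \ref{th:conv} can be forced into any infinite set.

\begin{theorem}\label{th:div}
Let $D$ be an infinite set of nonnegative integers. There are an operator $\TT$ on $\ell^2$ with $\|\TT\|\le1$ and vectors $\xx_0,\dd$ such that $\{\xx_m\}$ converges to the unique fixed point $\sss$, every $\sss_k^\MPE$ exists, $\psi_k\to0$, and yet
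\[
\|\sss_k^\MPE-\sss\|\ge k+1\quad\text{for all }k>\min D\text{ with }k\notin D .
\]
\end{theorem}

\begin{proof}
Write $D=\{j_1<j_2<\cdots\}$. Put $c_j=1/(j+1)$ for $j\notin D$, and $c_{j_l}=j_{l+1}^{-3}$. Then $0<c_j\le1/(j+1)$ for all $j$. With $\qq_0,\qq_1,\ldots$ the standard basis of $\ell^2$, define
\[
\rr_j=c_j\qq_j,\qquad
\ee_j=-c_j^2\sum_{i<j}c_i^{-1}\qq_i+\sum_{i\ge j}c_i\qq_i,\qquad
\yy_j=\ee_0-\ee_j=\sum_{i<j}\Big(c_i+\frac{c_j^2}{c_i}\Big)\qq_i .
\]
The vectors $\yy_1,\ldots,\yy_k$ have the same span as $\qq_0,\ldots,\qq_{k-1}$. In particular, the span of the $\ee_j$ is dense.

We have $\ip{\rr_i}{\ee_j}=c_i^2$ for $i\ge j$ and $\ip{\rr_i}{\ee_j}=-c_j^2$ for $i<j$. Therefore
\[
\ip{\rr_i}{\ee_j}+\ip{\ee_i}{\rr_j}=2\ip{\rr_i}{\rr_j}\quad\text{for all }i,j .
\]
This says that the vectors $\ee_j-2\rr_j$ have the same Gram matrix as the $\ee_j$. So there is an isometry $\UU$ of $\ell^2$ with $\UU\ee_j=\ee_j-2\rr_j$. Take
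\[
\TT=\tfrac12(\II+\UU),\qquad \xx_0=\zero,\qquad \dd=\rr_0 .
\]
Then $\|\TT\|\le1$ and $\AAA\ee_j=\rr_j$. The range of $\AAA$ is dense, so $\sss=\ee_0$ is the only solution. Expanding in powers of $\UU$ gives $\|\TT^m\AAA\|\le2^{-m}\binom{m}{\lfloor m/2\rfloor}\to0$. Hence $\TT^m\to0$ strongly, and $\xx_m\to\sss$.

Since $\AAA\yy_j=\rr_0-\rr_j$, induction shows that $\KK_k=\spn\{\qq_0,\ldots,\qq_{k-1}\}$. Now $\yy_k\in\KK_k$ and $\rr(\yy_k)=\rr_k\perp\KK_k$. Thus $\sss_k^\MPE=\yy_k$ and $\psi_k=c_k$. Finally, for $j_l<k<j_{l+1}$,
\[
\|\sss_k^\MPE-\sss\|=\|\ee_k\|\ge\frac{c_k^2}{c_{j_l}}=\frac{j_{l+1}^3}{(k+1)^2}\ge k+1 .
\]
\end{proof}

\noindent{\bf Remark.} In this example RRE converges, by Theorem \ref{th:conv}, although it averages the MPE vectors. There is no conflict, since the weights $w_{kj}$ concentrate on the indices in $D$.

\section{Connection with Krylov subspace methods and concluding remarks}\label{se4}

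\subsection{GMRES as a regularization method}

The definitions in Section \ref{se2} are those of GMRES and FOM for $\AAA\xx=\dd$, so all the preceding results hold for these methods. Suppose now that only an approximation $\dd^\delta$ to $\dd$ is known. If the range of $\AAA$ is not closed, the problem is ill posed, and the iteration must be stopped early. The \emph{discrepancy principle} stops it when the residual reaches the level of the data error.

\begin{theorem}\label{th:reg}
Let $\AAA$ be bounded and accretive, let $\AAA\xx=\dd$ be solvable, and let $\sss$ be the solution nearest to $\xx_0$. Fix $\tau>1$. Given $\delta>0$ and $\dd^\delta$ with $\|\dd^\delta-\dd\|\le\delta$, apply GMRES (equivalently, RRE) to $\AAA\xx=\dd^\delta$, starting from $\xx_0$. Let $\sss^\delta$ be the first iterate whose residual norm is at most $\tau\delta$. Then $\sss^\delta$ exists and is unique, and for all $n\ge1$ and $t>0$,
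\begin{equation}\label{reg}
\|\sss^\delta-\sss\|\le C_n\,\frac{\tau^2(\tau+1)}{(\tau-1)^2}\Big(\omega_n(t)+\frac\delta t\Big).
\end{equation}
Consequently:
\begin{enumerate}
\item $\sss^\delta\to\sss$ as $\delta\to0$, uniformly over the admitted $\dd^\delta$.
\item If $\sss-\xx_0=\AAA^\mu\ww$ with any $\mu>0$, then
\[
\|\sss^\delta-\sss\|\le C(\mu,\tau)\,\|\ww\|^{1/(\mu+1)}\,\delta^{\mu/(\mu+1)},
\]
where the constant depends only on $\mu$ and $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the notation of Section \ref{se2} with $\dd^\delta$ in place of $\dd$. Then $\|\rr(\sss)\|\le\delta$, while $\ee$ and $\omega_n$ do not depend on $\dd^\delta$. By part 5 of Lemma \ref{le:abel}, there is a first $k$ with $\phi_k\le\tau\delta$. It satisfies $k\le k_0$, because the residual norms are constant from $k_0$ on.

If $k\ge1$, then $\phi_{k-1}>\tau\delta$. Theorem \ref{th:main} applies with $\vartheta>1-1/\tau$ and $\phi_k+\delta\le(\tau+1)\delta$. It gives uniqueness and \eqref{reg}. If $k=0$, then $\sss^\delta=\xx_0$ and $\|\AAA\ee\|\le(\tau+1)\delta$. By \eqref{pf},
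\[
\ee=\GG_{n,t}\ee+\sum_{l=1}^n\alpha_{nl}(\AAA+lt\II)^{-1}\AAA\ee ,
\]
so $\|\ee\|\le\omega_n(t)+2^n(\tau+1)\delta/t$, and \eqref{reg} holds again.

For part 1, take $n=1$ and $t=\sqrt\delta$, and use part 3 of Lemma \ref{le:abel}. For part 2, take $n=\lceil\mu\rceil$ and $t=(\delta/\|\ww\|)^{1/(\mu+1)}$, and use part 4 of that lemma. If $\ww=\zero$, let $t\to\infty$ instead.
\end{proof}

The order $\delta^{\mu/(\mu+1)}$ is the best that any method can guarantee, already for self-adjoint operators with nonclosed range; see Engl, Hanke, and Neubauer \cite[Chapter 3]{EHN}. For self-adjoint semidefinite $\AAA$, parts 1 and 2 are the known results on the minimal residual method \cite{Nem,Hanke}. Theorem \ref{th:reg} also covers operators far from normal. An example is integration, $(\AAA f)(x)=\int_0^xf(\xi)\,d\xi$ on $L^2(0,1)$, whose spectrum is $\{0\}$ and for which $\re\ip{f}{\AAA f}=\frac12|\int_0^1f|^2\ge0$.

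\subsection{Scope of the results}

The condition $\|\TT\|\le1$ cannot be relaxed to $\|\TT\|\le1+\epsilon$, as the familiar shift example shows. Let $\AAA\qq_j=\epsilon\qq_{j+1}$ on $\ell^2$, $\xx_0=\zero$, and $\dd=\epsilon\qq_1$. Then $\|\TT\|\le1+\epsilon$ and $\sss=\qq_0$, but $\sss_k^\RRE=\zero$ for every $k$.

Our results concern linear iterations, in exact arithmetic and without restarts. The mean ergodic theorem also holds for power bounded operators on $\HH$ that are not nonexpansive in any equivalent inner product. We do not know whether RRE converges for all of these, since the determinant inequality \eqref{Vrho} depends on accretivity.

\begin{thebibliography}{99}

\bibitem{Beck} B. Beckermann. Image num\'erique, GMRES et polyn\^omes de Faber. \emph{C. R. Math. Acad. Sci. Paris}, 340:855--860, 2005.

\bibitem{Brown} P.N. Brown. A theoretical comparison of the Arnoldi and GMRES algorithms. \emph{SIAM J. Sci. Statist. Comput.}, 12:58--78, 1991.

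\bibitem{BW} P.L. Butzer and U. Westphal. The mean ergodic theorem and saturation. \emph{Indiana Univ. Math. J.}, 20:1163--1174, 1971.

\bibitem{CJ} S. Cabay and L.W. Jackson. A polynomial extrapolation method for finding limits and antilimits of vector sequences. \emph{SIAM J. Numer. Anal.}, 13:734--752, 1976.

\bibitem{CLR} D. Calvetti, B. Lewis, and L. Reichel. On the regularizing properties of the GMRES method. \emph{Numer. Math.}, 91:605--625, 2002.

\bibitem{CMN} N.A. Caruso, A. Michelangeli, and P. Novati. On Krylov solutions to infinite-dimensional inverse linear problems. \emph{Calcolo}, 56:32, 2019.

\bibitem{CM} T. Chen and G. Meurant. Near-optimal convergence of the full orthogonalization method. arXiv:2403.07259, 2024.

\bibitem{CP} M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. \emph{SIAM J. Matrix Anal. Appl.}, 38:649--655, 2017.

\bibitem{Eddy} R.P. Eddy. Extrapolating to the limit of a vector sequence. In P.C.C. Wang, editor, \emph{Information Linkage Between Applied Mathematics and Industry}, pages 387--396. Academic Press, New York, 1979.

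\bibitem{EHN} H.W. Engl, M. Hanke, and A. Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, Dordrecht, 1996.

\bibitem{FG} A. Frommer and U. Gl\"assner. Restarted GMRES for shifted linear systems. \emph{SIAM J. Sci. Comput.}, 19:15--26, 1998.

\bibitem{Haase} M. Haase. \emph{The Functional Calculus for Sectorial Operators}. Birkh\"auser, Basel, 2006.

\bibitem{HPR} U. H\"amarik, R. Palm, and T. Raus. Use of extrapolation in regularization methods. \emph{J. Inverse Ill-Posed Probl.}, 15:277--294, 2007.

\bibitem{Hanke} M. Hanke. \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}. Longman, Harlow, 1995.

\bibitem{JH} T.K. Jensen and P.C. Hansen. Iterative regularization with minimum-residual methods. \emph{BIT}, 47:103--120, 2007.

\bibitem{KS} S. Kaniel and J. Stein. Least-square acceleration of iterative methods for linear equations. \emph{J. Optim. Theory Appl.}, 14:431--437, 1974.

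\bibitem{KP} T. K\H{o}vari and Ch. Pommerenke. On Faber polynomials and Faber expansions. \emph{Math. Z.}, 99:193--206, 1967.

\bibitem{Krengel} U. Krengel. \emph{Ergodic Theorems}. De Gruyter, Berlin, 1985.

\bibitem{Mesina} M. Me\v{s}ina. Convergence acceleration for the iterative solution of the equations $X=AX+f$. \emph{Comput. Methods Appl. Mech. Engrg.}, 10:165--173, 1977.

\bibitem{Nem} A.S. Nemirovskii. The regularizing properties of the adjoint gradient method in ill-posed problems. \emph{USSR Comput. Math. Math. Phys.}, 26(2):7--16, 1986.

\bibitem{NP} A.S. Nemirovskii and B.T. Polyak. Iterative methods for solving linear ill-posed problems under precise information. I. \emph{Engrg. Cybernetics}, 22(3):1--11, 1984.

\bibitem{Nev} O. Nevanlinna. \emph{Convergence of Iterations for Linear Equations}. Birkh\"auser, Basel, 1993.

\bibitem{Plato} R. Plato. On the discrepancy principle for iterative and parametric methods to solve linear ill-posed equations. \emph{Numer. Math.}, 75:99--120, 1996.

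\bibitem{Saad25} Y. Saad. Acceleration methods for fixed point iterations. arXiv:2507.11746, 2025.

\bibitem{SS} Y. Saad and M.H. Schultz. GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. \emph{SIAM J. Sci. Statist. Comput.}, 7:856--869, 1986.

\bibitem{Sadok} H. Sadok. Analysis of the convergence of the minimal and the orthogonal residual methods. \emph{Numer. Algorithms}, 40:201--216, 2005.

\bibitem{Sidi88} A. Sidi. Extrapolation vs. projection methods for linear systems of equations. \emph{J. Comput. Appl. Math.}, 22:71--88, 1988.

\bibitem{Sidi17} A. Sidi. Minimal polynomial and reduced rank extrapolation methods are related. \emph{Adv. Comput. Math.}, 43:151--170, 2017. arXiv:1503.02552.

\bibitem{SidiBook} A. Sidi. \emph{Vector Extrapolation Methods with Applications}. SIAM, Philadelphia, 2017.

\bibitem{SFS} D.A. Smith, W.F. Ford, and A. Sidi. Extrapolation methods for vector sequences. \emph{SIAM Rev.}, 29:199--233, 1987.

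\bibitem{Weiss} R. Weiss. \emph{Convergence Behavior of Generalized Conjugate Gradient Methods}. PhD thesis, University of Karlsruhe, 1990.

\end{thebibliography}

\end{document}
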